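\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\f}{\mathcal{F}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}

\title[Optimal Stopping Without Compactness]{Existence of Optimal Stopping Times Under Model Uncertainty Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

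\begin{abstract}
We study the problem $R(v)=\esssup_{\p\in\pp}\esssup_{\tau\in\s_v}E^\p[Y(\tau)\vert\f_v]$, where $\pp$ is a class of equivalent probability measures that is stable under pasting. The reward family $Y$ is non-negative, has a finite value, and is upper semicontinuous in expectation under each model. Without compactness of $\pp$, the first time at which $R$ meets $Y$ need not be optimal. We give a necessary and sufficient condition on $\pp$, in a general filtration, for all such rewards to have an optimal stopping time. For a closed convex class in a continuous filtration, the condition is that the finite part of the accumulated squared drift ambiguity be uniformly tight. Consequently, in every market with a continuous filtration and an equivalent martingale measure, the superhedging price of each such American claim is attained by an exercise time. The same holds in all one-dimensional exponential L\'evy markets outside an explicit family of compound Poisson models, and it fails for every model in that family.
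\end{abstract}

\maketitle

\section{Introduction}

The first question about an optimal stopping problem is whether a best time to stop exists. Under a single probability measure the answer is classical. If the reward is upper semicontinuous in expectation and the value is finite, it is optimal to stop at the \emph{contact time}, the first time at which the Snell envelope meets the reward \cite{Main,ElK,KQ}.

Under model uncertainty, the single measure is replaced by a class $\pp$. In the best-case problem one looks for a stopping time $\tau^*$ such that
\begin{equation}\label{problem}
\sup_{\p\in\pp}E^\p[Y(\tau^*)]=\sup_{\p\in\pp}\sup_{\tau\in\s}E^\p[Y(\tau)].
\end{equation}
The main example is the class of equivalent martingale measures of an incomplete market. The right-hand side is then the superhedging price of an American claim; see Kramkov \cite{Kram} and, for irregular payoffs, Bouhadou, Fakhouri and Ouknine \cite{BFO}. In that example, \eqref{problem} asks whether one exercise rule, announced in advance, already costs the seller the full American price.

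For time-consistent classes, the existence theorems known to us all go through the contact time. Zamfirescu \cite{Zam} and Karatzas and Zamfirescu \cite{KZ} developed this approach for equivalent measures. Bayraktar and Yao \cite{BY} require the reward to be left-continuous uniformly over the models. Ekren, Touzi and Zhang \cite{ETZ} treat non-dominated classes under weak compactness and uniform continuity. Such uniformity is usually unavailable for the martingale measures of an incomplete market.

Arharas, Bouhadou, Hilbert and Ouknine \cite{ABHO}, motivated by these markets, proposed to assume only a finite value and semicontinuity \emph{under each model separately}. Their Theorem 4.2 states that the contact time is then optimal, provided that the set of densities is $L^0$-convex. Read literally, this proviso forces $\pp$ to be a singleton: mix two densities with an indicator as weight, and compute the total mass. If it is replaced by stability under pasting, which martingale measures do satisfy, the conclusion becomes false, already for a put with stochastic volatility (Remark \ref{put}). That put nevertheless has an optimal stopping time. Existence is therefore a different question from optimality of the contact time.

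In this paper we settle the existence question for stable classes of equivalent measures, under the assumptions of \cite{ABHO} on the reward. We say that $\pp$ has the \emph{stopping property} if all these rewards have an optimal stopping time. We obtain three characterizations.
\begin{enumerate}
\item[(i)] In a general filtration, the stopping property holds if and only if $\pp$ has no \emph{rigid bubble} (Theorem \ref{general}). A bubble is a martingale for the upper expectation that loses value in the limit. It is rigid if, as long as it runs, no part of it can be discarded without lowering its value.
\item[(ii)] In a continuous filtration, and for closed convex $\pp$, let $K_t$ be the accumulated squared drift ambiguity and $\kappa=\sup\{K_t:K_t<\infty\}$. The stopping property holds if and only if $\kappa$ is tight uniformly over the models (Theorem \ref{continuous}). Thus $K$ may jump to infinity, but it may not explode gradually.
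\item[(iii)] Among one-dimensional exponential L\'evy markets, the stopping property fails exactly for an explicit family of compound Poisson models with drift (Theorem \ref{levy}).
\end{enumerate}
It follows from (ii) that every market with a continuous filtration and an equivalent martingale measure has the stopping property. Theorem \ref{markets} also covers two large classes of multi-asset markets with jumps. In particular, the American knock-in put that motivates \cite{ABHO} has an optimal exercise time in the Hull--White, Heston, Merton, Kou and variance gamma models.

Our starting point is the sequence of approximately optimal times of Maingueneau \cite{Main}, as in \cite{KQ,ABHO}. The new step is to stop at a \emph{random} term of this sequence instead of passing to the limit. Stopping before the contact time always causes a loss. The loss disappears from the upper expectation if it occurs on events that nearly optimal models can avoid. We collect a maximal family of such events by an exhaustion argument in the style of Halmos and Savage \cite{HS}, and show that the resulting time is optimal unless what is left over is a rigid bubble. No optimal model is needed, and none is claimed.

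Section \ref{s2} describes the setting. Section \ref{s3} proves the general criterion. Section \ref{s4} treats continuous filtrations, and Section \ref{s5} incomplete markets.

\section{Setting and problem description}\label{s2}

Let $(\Omega,\f,\mathbb F=(\f_t)_{0\le t\le T},\q)$ satisfy the usual conditions, with $T<\infty$, $\f=\f_T$ and $\f_0$ trivial. We write $\s$ for the set of $[0,T]$-valued stopping times and $\s_v=\{\tau\in\s:\tau\ge v\}$. Let $\pp\ni\q$ be a class of probability measures equivalent to $\q$. The RCLL density process of $\p$ is $Z^\p$, the measure with density $\zeta$ under $\p$ is $\zeta\p$, and $\ee$ is the stochastic exponential.

Throughout, $\pp$ is \emph{stable}: for $\p_1,\p_2\in\pp$ and $\tau\in\s$, the pasted measure
\[
\p_1\otimes_\tau\p_2:=\big(Z^{\p_1}_\tau Z^{\p_2}_T/Z^{\p_2}_\tau\big)\,\q
\]
belongs to $\pp$. Using the time $\tau\1_A+T\1_{A^c}$, one can also paste on an event $A\in\f_\tau$ only.

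\begin{definition}
A family $Y=(Y(\tau),\tau\in\s)$ is a \emph{regular reward} if:
\begin{enumerate}
\item it is admissible, that is, $Y(\tau)\ge0$ is $\f_\tau$-measurable and $Y(\tau)=Y(\tau')$ a.s. on $\{\tau=\tau'\}$;
\item it is $\pp$-USCE, that is, $\limsup_nE^\p[Y(\tau_n)]\le E^\p[Y(\tau)]$ for each $\p\in\pp$ and each monotone sequence $\tau_n\to\tau$ in $\s$;
\item $\sup_{\p\in\pp}\sup_{\tau\in\s}E^\p[Y(\tau)]<\infty$.
\end{enumerate}
\end{definition}

For a random variable $f\ge0$ and $\tau\in\s$, set
\[
\Pi_\tau[f]:=\esssup_{\p\in\pp}E^\p[f\vert\f_\tau],\qquad R(\tau):=\esssup_{\sigma\in\s_\tau}\Pi_\tau[Y(\sigma)].
\]
We fix an initial time $v\in\s$ and put
\[
\pp_v:=\{\p\in\pp:\p=\q\text{ on }\f_v\},\qquad \pi(f):=\sup_{\p\in\pp_v}E^\p[f].
\]

We recall the standard consequences of stability (see \cite{Delb,BY}). Pasting on events shows that the conditional expectations defining $\Pi_\tau$ and $R(\tau)$ are directed upwards. Monotone convergence and a further pasting then give
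\begin{equation}\label{tower}
\Pi_\tau[\Pi_\sigma[f]]=\Pi_\tau[f]\quad(\tau\le\sigma),\qquad \pi(f)=E^\q[\Pi_v[f]]=\pi(\Pi_\sigma[f])\quad(\sigma\ge v).
\end{equation}
In the same way, $R$ is an admissible family with $R\ge Y$ and $\Pi_\tau[R(\sigma)]\le R(\tau)$ for $\tau\le\sigma$. The operators are local: $\Pi_\tau[f]=\Pi_\sigma[f]$ on $\{\tau=\sigma\}$, and $\Pi_\tau[gf]=g\Pi_\tau[f]$ for $\f_\tau$-measurable $g\ge0$.

\begin{definition}
A time $\tau^*\in\s_v$ is \emph{optimal for $R(v)$} if $\Pi_v[Y(\tau^*)]=R(v)$ a.s. For a regular reward this is equivalent to $\pi(Y(\tau^*))=E^\q[R(v)]$. The class $\pp$ has the \emph{stopping property at $v$} if every regular reward has such a time. It has the \emph{bounded stopping property at $v$} if every uniformly bounded regular reward has one.
\end{definition}

\begin{remark}\label{put}
Let $\mathbb F$ be generated by independent Brownian motions $W,W'$. Let $\pp$ consist of the equivalent local martingale measures of the discounted price $S=\ee(\int e^{W'}dW)$, and consider the put $Y_t=(e^{-rt}-S_t)^+$ with $r>0$.

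Giving $W'$ the drift $k$ after a time $\tau$ defines a measure in $\pp$. Under these measures, $S_{\tau+h}\to0$ in probability on $\{\tau+h\le T\}$ as $k\to\infty$, for each $h>0$; this effect is well known \cite{CPT,FS}. Hence $R(\tau)=e^{-r\tau}>Y_\tau$ on $\{\tau<T\}$. The contact time is therefore $T$, and it yields at most $e^{-rT}<1=R(0)$. On the other hand, $\tau^*=\inf\{t:S_t\le t\}\wedge T$ tends to $0$ in probability under the measures with $\tau=0$, and $S_{\tau^*}\le\tau^*$ on $\{\tau^*<T\}$. So $\tau^*$ is optimal.
\end{remark}

\section{First properties and a necessary and sufficient condition for existence}\label{s3}

Given stopping times $v=\sigma_0\le\sigma_1\le\cdots$, we write $\sigma_\infty=\lim_n\sigma_n$, $\g_n=\f_{\sigma_n}$ and $\g_\infty=\bigvee_n\g_n$. The next proposition is the classical approximation \cite{Main,KQ,ABHO}. We include a proof that uses only stability.

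\begin{proposition}\label{approx}
Let $Y$ be a regular reward and let $\alpha_n\in(0,1)$ increase to $1$. There are stopping times $v=\sigma_0\le\sigma_1\le\cdots$ such that $M_n:=R(\sigma_n)$ satisfies
\[
M_{n-1}=\Pi_{\sigma_{n-1}}[M_n],\qquad \alpha_nM_n\le Y(\sigma_n),\qquad n\ge1.
\]
For each $\p\in\pp$, $M_n$ converges a.s. and in $L^1(\p)$ to $M_\infty=E^\p[Y(\sigma_\infty)\vert\g_\infty]$.
\end{proposition}

\begin{proof}
Let $u=\sigma_{n-1}$ and $\alpha=\alpha_n$. The set $\{\tau\in\s_u:\alpha R(\tau)\le Y(\tau)\}$ contains $T$ and is stable under minima. It therefore contains a sequence $\tau_k$ decreasing to its essential infimum $U$. We set $\sigma_n=U$.

Let $\tau\in\s_u$. The time equal to $\tau$ on $\{\alpha R(\tau)\le Y(\tau)\}$ and to $T$ elsewhere belongs to the above set, so $Y(\tau)<\alpha R(\tau)$ on $\{\tau<U\}$. Hence $Y(\tau)\le\alpha R(\tau)+(1-\alpha)R(\tau\vee U)$, which gives
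\[
R(u)\le\alpha R(u)+(1-\alpha)\Pi_u[R(U)].
\]
Since $R(u)<\infty$, we obtain $R(u)=\Pi_u[R(U)]$.

Next let $\tau\in\s_U$, and let $B\in\f_U$ be contained in $\{\tau>U\}$. For $\p\in\pp$,
\begin{align*}
\alpha E^\p[Y(\tau)\1_B]&=\alpha\lim_kE^\p[Y(\tau)\1_{B\cap\{\tau\ge\tau_k\}}]\le\alpha\limsup_kE^\p[R(\tau_k)\1_B]\\
&\le\limsup_kE^\p[Y(\tau_k)\1_B]\le E^\p[Y(U)\1_B].
\end{align*}
The last step is the USCE property for the times $\tau_k\1_B+T\1_{B^c}$. Thus $\alpha E^\p[Y(\tau)\vert\f_U]\le Y(U)$ on $\{\tau>U\}$, and trivially on $\{\tau=U\}$. This proves $\alpha R(U)\le Y(U)$.

Finally, $M_n\ge E^\p[Y(\sigma_\infty)\vert\g_n]$, while $\lim_nE^\p[M_n]\le\limsup_nE^\p[Y(\sigma_n)]\le E^\p[Y(\sigma_\infty)]$. So $M_n-E^\p[Y(\sigma_\infty)\vert\g_n]\to0$ in $L^1(\p)$, and the last assertion follows from martingale convergence.
\end{proof}

We now describe the obstruction to existence. It depends only on $\pp$ and $v$.

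\begin{definition}
Let $\sigma\in\s_v$, $A\in\f_\sigma$, and let $f\ge0$ be $\f_\sigma$-measurable with $\pi(f)<\infty$. We say that $f$ is \emph{rigid on $A$ at $\sigma$} if $\pi(f\1_{D^c})<\pi(f)$ for every non-null $D\in\f_\sigma$ contained in $A$.
\end{definition}

\begin{definition}
A \emph{bubble} at $v$ consists of stopping times $v=\sigma_0\le\sigma_1\le\cdots$ and $\g_n$-measurable variables $X_n\ge0$ such that:
\begin{enumerate}
\item[(B1)] $X_n=\Pi_{\sigma_n}[X_{n+1}]$ for all $n$, and $\sup_{\p\in\pp}E^\p[X_0]<\infty$;
\item[(B2)] $(X_n)$ is uniformly integrable under each $\p\in\pp$;
\item[(B3)] $\pi(X_\infty)<\pi(X_0)$, where $X_\infty=\lim_nX_n$.
\end{enumerate}
The bubble is \emph{rigid} if there are non-increasing sets $A_n\in\g_n$ such that, for all $n$, $X_{n+1}=X_n$ outside $A_n$ and $X_n$ is rigid on $A_n$ at $\sigma_n$.
\end{definition}

By (B2), there is no bubble when $\pp=\{\q\}$. The phenomenon thus differs from the non-existence of exercise times caused by strict local martingales in a single model \cite{BKX}.

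\begin{theorem}\label{general}
The class $\pp$ has the stopping property at $v$ if and only if it has no rigid bubble at $v$. It has the bounded stopping property at $v$ if and only if it has no uniformly bounded rigid bubble at $v$.
\end{theorem}

\begin{proof}
In Steps 1 to 5 we start from a regular reward $Y$ and construct either an optimal time or a rigid bubble. The bubble is bounded if $Y$ is. Step 6 proves the converse.

\medskip\noindent\textit{Step 1. A maximal family of removable events.} Take $\alpha_n,\sigma_n,M_n$ from Proposition \ref{approx}. Put $\alpha_\infty=1$ and $x=E^\q[R(v)]$, so that $\pi(M_n)=x$ for all finite $n$. For $C\in\g_k$, the number $\pi(M_m\1_{C^c})$ is the same for all finite $m\ge k$, by \eqref{tower}. Call $C$ \emph{removable} if this number is $x$.

Fix integers $0\le l_k\le k$, $k\ge1$, taking every value in $\{0,1,\dots\}$ infinitely often. Let $C_0=\emptyset$. Among the sets $D\in\g_{l_k}$ for which $C_{k-1}\cup D$ is removable, choose $D_k$ whose $\q$-probability is within $1/k$ of the supremum. Set
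\[
C_k:=C_{k-1}\cup D_k\in\g_k,\qquad A_n:=\Omega\setminus\bigcup_{k:\,l_k\le n}D_k\in\g_n .
\]
We claim that
\begin{equation}\label{maximal}
\text{if $D\in\g_n$, $D\subset A_n$ and $C_k\cup D$ is removable for all $k>n$, then $\q(D)=0$.}
\end{equation}
Indeed, if $k>n$ and $l_k=n$, the disjoint union $D_k\cup D$ was a candidate at stage $k$. Hence $\q(D)\le1/k$ for infinitely many $k$.

\medskip\noindent\textit{Step 2. The stopping time.} Define two $(\g_n)$-stopping times by
\[
\iota:=\inf\{k\ge1:\omega\in D_k\},\qquad \eta:=\inf\{n\ge0:\omega\notin A_n\}.
\]
Then $\{\iota\le k\}=C_k$, $\eta\le\iota$, and $\{\eta=\infty\}=\{\iota=\infty\}$. Set
\[
\tau^*:=\sigma_\iota\in\s_v,\qquad f:=\alpha_\iota M_\iota,\qquad f_n:=M_n\1_{A_n}+f\1_{A_n^c},
\]
\[
X_n:=M_n\1_{A_n}+\sum_{i=0}^n\Pi_{\sigma_i}[f]\1_{\{\eta=i\}} .
\]
Optional sampling gives $0\le X_n\le M_{n\wedge\eta}$. Moreover $X_{n+1}=X_n$ outside $A_n$, while $X_n=M_n$ and $X_{n+1}\le M_{n+1}$ on $A_n$. So $X$ is a uniformly integrable supermartingale under each $\p\in\pp$.

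By locality, $X_n=\Pi_{\sigma_{n\wedge\eta}}[f_n]$. Likewise $X_\infty=\Pi_\theta[f]$, where $\theta=\sigma_\eta$ on $\{\eta<\infty\}$ and $\theta=T$ elsewhere. Proposition \ref{approx} gives $E^\p[Y(\tau^*)]\ge E^\p[f]$ for each $\p$. Therefore, by \eqref{tower},
\begin{gather}
\pi(Y(\tau^*))\ge\pi(f)=\pi(X_\infty),\label{lower}\\
\pi(X_k\1_{D^c})=\pi(f_k\1_{D^c})\qquad\text{for }k\ge n,\ D\in\g_n,\ D\subset A_n.\label{same}
\end{gather}

\medskip\noindent\textit{Step 3. We have $\pi(X_n)=x$ for all finite $n$.} On $A_n^c$, let $j$ be the least index with $l_j\le n$ and $\omega\in D_j$. It is finite and $\g_n$-measurable, and $\iota\le j$. Fix $k>n$. On the $\g_k$-measurable set $(A_n^c\setminus C_k)\cap\{j=i\}$ we have $k<\iota\le i$. There, optional sampling gives $\Pi_{\sigma_k}[f]\ge\alpha_k\Pi_{\sigma_k}[M_i]=\alpha_kM_k$. Since also $E^\p[M_n\1_{A_n}]\ge E^\p[M_k\1_{A_n}]$ for each $\p$,
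\[
\pi(X_n)=\pi(\Pi_{\sigma_k}[f_n])\ge\alpha_k\,\pi(M_k\1_{C_k^c})=\alpha_kx .
\]
Let $k\to\infty$. The reverse inequality follows from $X_n\le M_{n\wedge\eta}$.

\medskip\noindent\textit{Step 4. If $D\in\g_n$, $D\subset A_n$ and $\pi(X_k\1_{D^c})=x$ for all $k>n$, then $D$ is null.} Fix $k>n$. Let $\chi$ be the $(\g_m)$-stopping time equal to $k$ on $A_k$ and to $\iota$ elsewhere. We have $f_k\le M_\chi$ everywhere and $f_k\le\alpha_kM_\chi$ on $C_k$. Hence
\[
f_k\1_{D^c}\le\alpha_kM_\chi+(1-\alpha_k)M_\chi\1_{(C_k\cup D)^c}.
\]
On the $\g_k$-measurable set $(C_k\cup D)^c$ we have $\chi\ge k$. By \eqref{same} and optional sampling,
\[
x\le\alpha_kx+(1-\alpha_k)\,\pi(M_k\1_{(C_k\cup D)^c}).
\]
So $C_k\cup D$ is removable, and \eqref{maximal} applies.

\medskip\noindent\textit{Step 5. Conclusion.} For $\beta\in(0,1)$, let $D=A_n\cap\{\Pi_{\sigma_n}[X_{n+1}]\le\beta X_n\}$. For $k>n$ and $\p\in\pp_v$,
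\[
E^\p[X_k]\le E^\p[X_k\1_{D^c}]+\beta E^\p[X_n\1_D]\le(1-\beta)E^\p[X_k\1_{D^c}]+\beta E^\p[X_n].
\]
Step 3 now gives $\pi(X_k\1_{D^c})=x$, so $D$ is null by Step 4. Letting $\beta\uparrow1$ proves (B1).

By (B1), $\pi(X_k\1_{D^c})=\pi(X_n\1_{D^c})$ for all $D\in\g_n$ and $k>n$. Step 4 therefore says that $X_n$ is rigid on $A_n$. Thus either $(\sigma_n,X_n)$ is a rigid bubble, or $\pi(X_\infty)=x$. In the second case $\tau^*$ is optimal, by \eqref{lower}.

\medskip\noindent\textit{Step 6. The converse.} Let $(\sigma_n,X_n)$ be any rigid bubble, with sets $A_n$, and let $x=\pi(X_0)$. Put $\xi_n=(1-2^{-n}\1_{A_n})X_n$, $\xi_\infty=X_\infty$, and
\[
Y_t:=\sup_{0\le n\le\infty}\xi_n\1_{\{\sigma_n=t\}},\qquad Y(\tau):=Y_\tau .
\]
This family is admissible, and it is bounded if $X$ is. Almost surely, $n\mapsto(\sigma_n,\xi_n)$ is continuous on the compact space $\{0,1,\dots,\infty\}$. Hence the supremum is attained and the paths of $Y$ are upper semicontinuous.

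For $\tau\in\s$, let $\chi$ be the least finite $n$ with $\sigma_n=\tau$ and $\xi_n=Y_\tau$, and let $\chi=\infty$ if there is none. Then $\chi$ is a $(\g_n)$-stopping time and $Y_\tau\le\xi_\chi\le X_\chi$. A uniformly integrable supermartingale in discrete time is of class (D), by its Doob decomposition. So $(Y_\tau)_{\tau\in\s}$ is uniformly integrable under each $\p$, and $E^\p[Y_\tau]\le E^\p[X_0]$. By Fatou's lemma, $Y$ is a regular reward. Also $E^\q[R(v)]\ge\sup_n\pi(\xi_n)\ge x$.

It remains to show that $\pi(\xi_\chi)<x$ for every $(\g_n)$-stopping time $\chi$. If all the sets $\{\chi=n\}\cap A_n$ are null, then $X_\chi=X_\infty$ and we use (B3). Otherwise, let $n$ be least such that $D=\{\chi=n\}\cap A_n$ is not null. Then $X_\chi=X_n$ on $\{\chi<n\}$, so $\xi_\chi\le X_{\chi\vee n}-2^{-n}X_n\1_D$. By optional sampling and rigidity,
\[
\pi(\xi_\chi)\le(1-2^{-n})\pi(X_n)+2^{-n}\pi(X_n\1_{D^c})<x.\qedhere
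\]
\end{proof}

To rule out rigid bubbles we use two observations. The first restricts the sets $A_n$. The second shows that probability mass must escape along them.

\begin{definition}
Let $\sigma\in\s_v$. A set $B\in\f_\sigma$ is \emph{evasive at $\sigma$} if, for every $\p\in\pp_v$ and every bounded random variable $f$, there are $\p_j\in\pp_v$ with
\[
E^{\p_j}[f]\to E^\p[f]\qquad\text{and}\qquad Z^{\p_j}_\sigma\1_B\to0\ \text{ in $\q$-probability}.
\]
\end{definition}

By a diagonal argument, it suffices to check this for $\p$ in a subset of $\pp_v$ that is dense in total variation.

\begin{proposition}\label{evasive}
If $f$ is rigid on $A$ at $\sigma$ and $B$ is evasive at $\sigma$, then $\q(A\cap B)=0$.
\end{proposition}

\begin{proof}
Applying the definition to truncations of $f$, we find $\p_j\in\pp_v$ with $E^{\p_j}[f]\to\pi(f)$ and $\q(B\cap\{Z^{\p_j}_\sigma>2^{-j}\})\le2^{-j}$. If $A\cap B$ is not null, neither is
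\[
D=A\cap B\cap\bigcap_{j\ge j_0}\{Z^{\p_j}_\sigma\le2^{-j}\}
\]
for large $j_0$. But $E^{\p_j}[f\1_D]\le2^{-j}E^\q[f]\to0$. So $\pi(f\1_{D^c})=\pi(f)$, contradicting rigidity.
\end{proof}

\begin{definition}
A \emph{chain} along $(\sigma_n)$ is a $\q$-martingale $(\zeta_n,\g_n)$ such that $\zeta_n\q\in\pp_v$ for all $n$. The class $\pp$ is \emph{chain-closed} if it is convex and contains $\zeta_\infty\q$ for every uniformly integrable chain with $\zeta_\infty>0$ a.s.
\end{definition}

\begin{proposition}\label{escape}
Let $\pp$ be chain-closed, and let $(\sigma_n,X_n)$ be a rigid bubble with sets $A_n$. There is a chain along $(\sigma_n)$ such that $(\zeta_n\1_{A_n})$ is not uniformly integrable under $\q$.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $\zeta_0=1$. Suppose $\p_n=\zeta_n\q$ is given. By (B1) and directedness, we can paste a measure onto $\p_n$ at $\sigma_n$ so that the result $\p'$ satisfies $E^{\p'}[X_{n+1}]\ge E^{\p_n}[X_n]-\varepsilon2^{-n}$. Since $X_{n+1}=X_n$ outside $A_n$, we may paste on $A_n$ only. Set $\zeta_{n+1}=Z^{\p'}_{\sigma_{n+1}}$.

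This defines a chain with $\zeta_n=\zeta_\infty$ outside $A_n$. If $(\zeta_n\1_{A_n})$ is uniformly integrable, then so is $(\zeta_n)$. Applying chain-closedness to $(1-\varepsilon)\zeta_n+\varepsilon$, we see that $\p=((1-\varepsilon)\zeta_\infty+\varepsilon)\q$ belongs to $\pp_v$. By (B2),
\[
\pi(X_\infty)\ge\lim_nE^\p[X_n]\ge(1-\varepsilon)(\pi(X_0)-2\varepsilon).
\]
For small $\varepsilon$ this contradicts (B3).
\end{proof}

\section{Existence of Optimal Stopping Times in continuous filtrations}\label{s4}

In this section the filtration is \emph{continuous}, meaning that all local martingales are continuous. We also assume that $\pp$ is convex and \emph{closed}: it contains every measure equivalent to $\q$ that is a total variation limit of its elements. Such a class is chain-closed.

Write $Z^\p=\ee(N^\p)$. For a continuous local martingale $N$ starting at $0$, we have
\begin{equation}\label{exp}
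\ee(N)^2=\ee(2N)e^{\qv N},\qquad \ee(N)^{-1}=\ee(-N)e^{\qv N},\qquad \ee(N)^{1/2}=\ee(N/2)e^{-\qv N/8}.
\end{equation}
The ambiguity accumulated after $v$ is measured by
\[
K_t:=\esssup_{\p\in\pp_v}\qv{N^\p}_t\in[0,\infty].
\]
We first choose a good version of $K$, using the predictable pasting of Delbaen \cite{Delb}.

\begin{proposition}\label{clock}
There are a version of $K$ and measures $\p_k\in\pp_v$ such that, a.s., $\qv{N^{\p_k}}_t\uparrow K_t$ for all $t$. This version dominates $\qv{N^\p}$ for every $\p\in\pp_v$. It is non-decreasing, and it is continuous as a $[0,\infty]$-valued function on $[0,\rho]$, where $\rho:=\inf\{t:K_t=\infty\}\wedge T$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of local martingales $N$ vanishing on $[0,v]$ such that $\ee(N)_\tau\q\in\pp$ whenever $\tau\in\s$ and $\qv N_\tau$ is bounded. It contains $N^\p$ for $\p\in\pp_v$.

We claim that $N^G:=\int\1_GdN+\int\1_{G^c}dN'$ belongs to $\mathcal N$ for $N,N'\in\mathcal N$ and predictable $G$. Suppose first that $\qv N_T$ and $\qv{N'}_T$ are bounded. If $G$ is a finite union of sets $B\times(s,t]$ with $B\in\f_s$, then $\ee(N^G)_T\q\in\pp$ by finitely many pastings. The sets $G$ with this property form a monotone class. Indeed, along a monotone sequence the exponentials converge in probability and are bounded in $L^2$ by \eqref{exp}, and $\pp$ is closed. This proves the claim for bounded brackets. The general case follows by stopping and the same convergence argument.

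Choose a sequence $\tilde N^k$ of the form $N^\p$, $\p\in\pp_v$, whose brackets realize the essential supremum at all rational times. Let $N^1=\tilde N^1$. Let $N^{k+1}$ follow $\tilde N^{k+1}$ on a predictable Hahn set where $d\qv{\tilde N^{k+1}}\ge d\qv{N^k}$, and follow $N^k$ elsewhere. Then $N^k\in\mathcal N$, $\qv{N^k}\ge\qv{\tilde N^k}$, and $\qv{N^{k+1}}-\qv{N^k}$ is non-decreasing. Set $K=\lim_k\qv{N^k}$, and define $\p_k$ by stopping $N^k$ when its bracket reaches $k$.

The process $K$ dominates each $\qv{N^\p}$ at rational times, hence at all times. It is thus a version of the essential supremum. As a sum of continuous non-decreasing processes, it is left-continuous, and it is continuous on $[0,t]$ whenever $K_t<\infty$.
\end{proof}

We call
\[
\kappa:=K_\rho=\sup\{K_t:K_t<\infty\}\in[0,\infty]
\]
the \emph{finite part} of $K$. For $m\ge1$, let $T_m:=\inf\{t:K_t>m\}\wedge T$. Proposition \ref{clock} gives $v\le T_m\uparrow\rho$ and $K_{T_m}=\kappa\wedge m$. By \eqref{exp},
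\begin{equation}\label{moments}
E^\q[(Z^\p_\tau)^2]\le e^m,\qquad E^\q[1/Z^\p_\tau]\le e^m,\qquad \p\in\pp_v,\ \tau\le T_m .
\end{equation}

\begin{proposition}\label{infinite}
For every $\sigma\in\s_v$, the set $\{K_\sigma=\infty\}$ is evasive at $\sigma$.
\end{proposition}

\begin{proof}
Fix $\p\in\pp_v$, a random variable $f$ with $|f|\le1$, and integers $m\ge1$ and $r\ge m^2e^m$. With $\p_k$ as in Proposition \ref{clock}, write $Z^{\p_k}/Z^\p=\ee(\Lambda)$ for a $\p$-local martingale $\Lambda$. Then
\[
\qv\Lambda=\qv{N^{\p_k}-N^\p}\ge\tfrac12\qv{N^{\p_k}}-\qv{N^\p}.
\]
We can therefore choose $k$ so that $B=\{\qv\Lambda_\sigma\ge rm\}$ satisfies $\p(\{K_\sigma=\infty\}\setminus B)\le1/m$.

Let $\tau_0=v$. For $1\le i\le r$, let $\tau_i=\inf\{t:\qv\Lambda_t\ge im\}\wedge T$ and $\Theta_i=\ee(\Lambda)_{\tau_i}/\ee(\Lambda)_{\tau_{i-1}}$. Then
\[
\Theta_i\p=(\p\otimes_{\tau_{i-1}}\p_k)\otimes_{\tau_i}\p\in\pp_v .
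\]
The variables $\Theta_i-1$ are orthogonal in $L^2(\p)$, with squared norms at most $e^m$. By Bessel's inequality, some $i$ satisfies
\[
|E^\p[(\Theta_i-1)f]|\le(e^m/r)^{1/2}\le1/m .
\]
On $B$ we have $\tau_i\le\sigma$, so the density process of $\Theta_i\p$ at time $\sigma$ equals $\Theta_iZ^\p_\sigma$. Also $E^\p[\Theta_i^{1/2}\1_B]\le e^{-m/8}$ by \eqref{exp}. Letting $m\to\infty$ gives the required sequence.
\end{proof}

\begin{theorem}\label{continuous}
Let the filtration be continuous, and let the stable class $\pp$ be closed and convex. The following are equivalent:
\begin{enumerate}
\item[(i)] $\pp$ has the stopping property at $v$;
\item[(ii)] $\pp$ has the bounded stopping property at $v$;
\item[(iii)] $\displaystyle\lim_{m\to\infty}\sup_{\p\in\pp_v}\p(\kappa\ge m)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\medskip\noindent\textit{Step 1. (iii) implies (i).} Suppose that there is a rigid bubble. By Propositions \ref{evasive} and \ref{infinite}, $K_{\sigma_n}<\infty$ on $A_n$. Hence $\sigma_n\le T_m$ on $A_n\cap\{\kappa<m\}$. Take any chain along $(\sigma_n)$, and let $Z^n$ be the density process of $\zeta_n\q$. Then
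\[
\zeta_n\1_{A_n}\le Z^n_{\sigma_n\wedge T_m}+\zeta_n\1_{\{\kappa\ge m\}}.
\]
For fixed $m$, the first term is bounded in $L^2(\q)$ by \eqref{moments}. The second has mean at most $\sup_{\p\in\pp_v}\p(\kappa\ge m)$. So $(\zeta_n\1_{A_n})$ is uniformly integrable, contradicting Proposition \ref{escape}. Theorem \ref{general} gives (i).

\medskip
For the rest of the proof, suppose that (iii) fails. Put $\sigma_0=v$ and $\sigma_n=T_n$ for $n\ge1$.

\medskip\noindent\textit{Step 2. There are non-increasing sets $B_k\in\bigcup_n\g_n$ with $\q(B_k)\to0$ and $\inf_k\pi(\1_{B_k})>0$.} Let $H=\{\kappa=\infty\}$. If $H$ is null, take $B_k=\{\kappa\ge k\}=\{K_{T_k}=k\}$.

Otherwise let $c=\q(H)/2$ and $B_0=\Omega$. Suppose that $\p(B_k\cap H)>c$ for some $\p\in\pp_v$. The set $H$ is evasive at $\rho$; let $(\p_j)$ be a corresponding sequence for $\p$ and $f=\1_{B_k\cap H}$. Since $Z^{\p_j}_\rho=\lim_nZ^{\p_j}_{T_n}$, the set
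\[
B'=B_k\cap H\cap\{Z^{\p_j}_\rho>\varepsilon\}
\]
belongs to $\g_\infty$, and $\p_j(B')\ge\p_j(B_k\cap H)-\varepsilon$. For $\varepsilon$ small and then $j$ large, $\p_j(B')>c$ and $\q(B')<2^{-k}$. Approximate $B'$ in $(\q+\p_j)$-measure by a set of $\bigcup_n\g_n$, and intersect that set with $B_k$. We obtain $B_{k+1}\subset B_k$ with $\q(B_{k+1})<2^{-k}$ and $\p_j(B_{k+1}\cap H)>c$. This completes the induction.

\medskip\noindent\textit{Step 3. A bounded rigid bubble.} Define, as a decreasing limit,
\[
X_n:=1+\lim_k\Pi_{\sigma_n}[\1_{B_k}].
\]
For bounded $\g_{n+1}$-measurable $f\ge g\ge0$, \eqref{moments} gives
\[
E^\q\big[\Pi_{\sigma_n}[f]-\Pi_{\sigma_n}[g]\big]\le\pi(f-g)\le e^{(n+1)/2}\|f-g\|_{L^2(\q)}.
\]
We may therefore let $k\to\infty$ in $\Pi_{\sigma_n}[\1_{B_k}]=\Pi_{\sigma_n}[\Pi_{\sigma_{n+1}}[\1_{B_k}]]$, which proves (B1). For each $k$, we have $X_n\le1+\1_{B_k}$ when $n$ is large. So $X_\infty=1$, whereas $\pi(X_0)=1+\lim_k\pi(\1_{B_k})>1$.

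Finally, for $D\in\g_n$ and $\p\in\pp_v$, \eqref{moments} and the Cauchy--Schwarz inequality give $\p(D)\ge e^{-n}\q(D)^2$. Since $X_n\ge1$, it is rigid on $\Omega$ at $\sigma_n$. By Theorem \ref{general}, (ii) fails.
\end{proof}

\begin{remark}
Let $\mathbb F$ be generated by a real Brownian motion $W$, and let $v=0$. As in \cite{CE}, let $\pp$ consist of the equivalent measures under which the drift of $W$ is bounded in absolute value by a predictable process $k$ with values in $[0,\infty]$. This class is stable, convex and closed, and $K_t=\int_0^tk_s^2ds$.
\begin{enumerate}
\item For $k_t=(T-t)^{-p}$, the stopping property holds if and only if $p<1/2$. For $k\equiv\infty$ it holds again, since $\kappa=0$. Existence is thus not monotone in the amount of ambiguity.
\item For $k_t=1+|W_t|^p$ with $p>0$, it holds if and only if $p\le1$. If $p\le1$, Gronwall's lemma makes $\sup_t|W_t|$ uniformly tight. If $p>1$, use the drift $k$ up to $T_m$, and recall that the diffusion with drift $1+|x|^p$ explodes before $T$ with positive probability. In this example $\kappa<\infty$ a.s., so the uniformity in (iii) cannot be dropped.
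\end{enumerate}
\end{remark}

\section{Existence of Optimal Stopping Times in incomplete markets}\label{s5}

We return to a general filtration. Let $S$ be an $\rr^d$-valued semimartingale. Let $\pp\ni\q$ be the class of equivalent measures under which $S$ is a $\sigma$-martingale. If $S$ is locally bounded or has non-negative components, these are the equivalent local martingale measures.

We use the following standard facts; see \cite{Kall} and \cite[Section III.6e]{JS}. A measure $\p\sim\q$ belongs to $\pp$ if and only if $Z^\p S$, or equivalently $[S,Z^\p]$, is a $\sigma$-martingale under $\q$. Sums and stochastic integrals of $\sigma$-martingales are $\sigma$-martingales. Non-negative $\sigma$-martingales are supermartingales. A semimartingale $V$ is a $\sigma$-martingale if $\int\1_{G_n}dV$ is one for predictable sets $G_n$ increasing to $\Omega\times[0,T]$.

It follows that $\pp$ is stable and convex. It is also chain-closed. Indeed, take a uniformly integrable chain with $\zeta_\infty>0$, let $Z$ be the density process of $\zeta_\infty\q$, and let $\Gamma=\bigcup_n[0,\sigma_n]$. The stopped processes $Z^{\sigma_n}$ are the density processes of $\zeta_n\q$, and they converge to $Z$ uniformly in probability. So $Z=1+\int\1_\Gamma dZ$. With $G_n=[0,\sigma_n]\cup\Gamma^c$, we get $\int\1_{G_n}d[S,Z]=[S,Z^{\sigma_n}]$, which is a $\sigma$-martingale. Hence $\zeta_\infty\q\in\pp$.

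\begin{theorem}\label{markets}
The class $\pp$ has the stopping property at every $v\in\s$ in each of the following cases.
\begin{enumerate}
\item[(a)] The filtration is continuous.
\item[(b)] Under $\q$, $[S,W+I]$ is a $\sigma$-martingale for some $\mathbb F$-Brownian motion $W$ and some purely discontinuous square-integrable martingale $I$, possibly zero, with $\Delta I\ge0$ and $d\qv I_t\le c\,dt$ for a constant $c$.
\item[(c)] Under $\q$, there is an $\mathbb F$-L\'evy process with infinite L\'evy measure.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $S$ is continuous, so $\pp$ is closed. If $\p\in\pp_v$, then $\qv{S,2N^\p}=0$, so $2N^\p$ belongs to the set $\mathcal N$ in the proof of Proposition \ref{clock}. Hence $4K\le K$, and $\kappa=0$. Theorem \ref{continuous} applies. We treat (b) and (c) together.

\medskip\noindent\textit{Step 1.} For $m\ge1$ and $h>0$ we construct an $\f_{(v+h)\wedge T}$-measurable variable $\Theta_h$ such that
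\begin{equation}\label{signal}
\Theta_h\q\in\pp_v,\qquad E^\q[\Theta_h^2]\le C_m,\qquad E^\q[\Theta_h^{1/2}\1_{\{v+h\le T\}}]\le e^{-m/10},
\end{equation}
where $C_m$ does not depend on $h$. We take $\Theta_h=\ee(\Lambda)_T$ for a local martingale $\Lambda$ that moves only on $(v,v+h]$. It will have jumps greater than $-1$ and a continuous bracket $\qv\Lambda$ bounded independently of $h$, and $[S,\Lambda]$ will be a $\sigma$-martingale. Since $\ee(\Lambda)^2e^{-\qv\Lambda}$ is a local martingale, the first two properties in \eqref{signal} follow.

In case (b), let $\Lambda=\sqrt{m/h}\int\1_{(v,v+h]}\,d(W+I)$. Then $\qv\Lambda_T\le(1+c)m$. From $\sqrt{1+x}\le1+x/2$ we get $\ee(\Lambda)^{1/2}\le\ee(\Lambda/2)e^{-\qv{\Lambda^c}/8}$, which gives the third property.

In case (c), we may assume that $S$ is a $\q$-martingale, because integrating a suitable positive predictable process against $S$ does not change $\pp$. Count the jumps of the L\'evy process in $d+1$ suitable disjoint sets. This gives compensated Poisson processes $I^0,\dots,I^d$ without common jumps and with rates $\nu_j\ge4m/h$. The compensator of $[S,I^j]$ has the form $\int a^j_tdt$ for a predictable $\rr^d$-valued $a^j$. Any $d+1$ vectors in $\rr^d$ are linearly dependent, so there are predictable real processes $c^j$ with
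\[
\sum_jc^j_ta^j_t=0,\qquad \sum_j(c^j_t)^2\nu_j=m/h .
\]
In particular $|c^j|\le1/2$. Let $\Lambda=\sum_j\int\1_{(v,v+h]}c^jdI^j$. Then $\qv\Lambda_T\le m$ and $[S,\Lambda]$ is a local martingale. By the product formula for the exponential, $\ee(\Lambda)^{1/2}$ is a positive local martingale multiplied by
\[
\exp\Big(-\frac12\int\1_{(v,v+h]}\sum_j\big(\sqrt{1+c^j_t}-1\big)^2\nu_j\,dt\Big).
\]
Since $(\sqrt{1+x}-1)^2\ge x^2/5$ for $|x|\le1/2$, we obtain \eqref{signal}.

\medskip\noindent\textit{Step 2. The set $\{\sigma>v\}$ is evasive at every $\sigma\in\s_v$.} For $\p\in\pp_v$, the measures $\q\otimes_{(v+\delta)\wedge T}\p$ converge to $\p$ in total variation as $\delta\downarrow0$, by Scheff\'e's lemma. So we may assume that $\p=\q$ on $\f_{(v+\delta)\wedge T}$ for some $\delta>0$. For $h<\delta$, stability gives $\Theta_h\p\in\pp_v$.

Let $f$ be bounded and $g_h=E^\p[f\vert\f_{(v+h)\wedge T}]$. By \eqref{signal} and right-continuity of the filtration,
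\[
E^\p[(\Theta_h-1)f]=E^\q[(\Theta_h-1)(g_h-g_0)]\longrightarrow0\qquad\text{as }h\downarrow0 .
\]
On $\{v+h\le\sigma\}$, the density process of $\Theta_h\p$ at time $\sigma$ is $\Theta_hZ^\p_\sigma$. Let $m\to\infty$, with $h\to0$ sufficiently fast. The claim follows from the last inequality in \eqref{signal}.

\medskip\noindent\textit{Step 3.} For a rigid bubble, Proposition \ref{evasive} would give $\sigma_n=v$ on $A_n$. Every chain would then satisfy $\zeta_n=1$ on $A_n$, contradicting Proposition \ref{escape}. We conclude by Theorem \ref{general}.
\end{proof}

Some condition on the jumps is needed. We finish by finding the exact one for exponential L\'evy markets. Let $S=\ee(L)$, where $L$ is a real L\'evy process and a martingale under $\q$, with $\Delta L>-1$. Let $\mathbb F$ be the augmented filtration of $L$, and let $\nu$ be its L\'evy measure. Then $\pp$ is also the class of equivalent $\sigma$-martingale measures of $L$.

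If $L$ has no Gaussian part and $\nu$ is finite, then $L_t=bt+\sum_{s\le t}\Delta L_s$ with $b=-\int x\,\nu(dx)$. In that case, let
\[
\mathcal A:=\{x:\ bx<0,\ \nu(\{x\})>0\}
\]
be the set of atoms of $\nu$ that point against the drift.

\begin{definition}
The process $L$ is \emph{exceptional} if it has no Gaussian part, $\nu$ is finite, and at least one of the following holds:
\begin{enumerate}
\item[(E1)] $0$ is a limit point of $\mathcal A$;
\item[(E2)] $b>0$, $\mathcal A\ne\emptyset$, and the support of $\nu$ is unbounded.
\end{enumerate}
\end{definition}

\begin{theorem}\label{levy}
If $L$ is not exceptional, then $\pp$ has the stopping property at every $v\in\s$. If $L$ is exceptional, some bounded regular reward has no optimal stopping time for $R(0)$.
\end{theorem}

\begin{proof}
\textit{Step 1. Reduction.} If $\nu=0$ or $\nu$ is infinite, Theorem \ref{markets}(a) or (c) applies. Suppose that $\nu\ne0$ and that $L$ has a Gaussian part $\varsigma W^0$, with $\varsigma>0$. Take a compact set $E$ in $(0,\infty)$ or in $(-\infty,0)$ with $\nu(E)>0$, and let $I^0$ be the compensated number of jumps in $E$. Put $z=\int_Ex\,d\nu$. Theorem \ref{markets}(b) applies with $W=-\operatorname{sgn}(z)W^0$ and $I=\varsigma I^0/|z|$.

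There remains the case with no Gaussian part and $0<\nu(\rr)<\infty$. If $b<0$, we replace $L$ by $-L$. This preserves its $\sigma$-martingale measures and makes its jumps smaller than $1$. Thus $b\ge0$ from now on. Moreover, if $\mathcal A\ne\emptyset$ and (E2) fails for the original process, the jumps are now bounded above by a constant $u>0$.

By \cite[Section III.5]{JS}, every $\p\sim\q$ has a density process
\begin{equation}\label{density}
Z^\p_t=\exp\Big(\int_0^t\!\!\int(1-y_s(x))\,\nu(dx)ds\Big)\prod_{s\le t,\ \Delta L_s\ne0}y_s(\Delta L_s),
\end{equation}
where $y>0$ is predictable and $\int_0^T\!\int y\,d\nu dt<\infty$. The $\p$-compensator of the jump measure is $y_t(x)\nu(dx)dt$. We have $\p\in\pp$ if and only if a version of $y$ satisfies
\begin{equation}\label{mart}
\int|x|\,y_t(x)\,\nu(dx)<\infty,\qquad \int x\,y_t(x)\,\nu(dx)=-b .
\end{equation}
Let $J_0=v$, and let $J_1,J_2,\dots$ be the successive jump times after $v$. We set $J_i=\infty$ if there are fewer than $i$ such jumps.

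\medskip\noindent\textit{Step 2. If a variable is rigid on $A$ at $\sigma$, then on $A$ all jumps in $(v,\sigma]$ lie in $\mathcal A$.} If $b=0$, let $E^+=\rr\setminus\{0\}$ and $E^-=\emptyset$. If $b>0$, let $E^+=(0,\infty)$ and $E^-=(-\infty,0)\setminus\mathcal A$. Fix $i\ge1$ and $E\in\{E^+,E^-\}$ with $\nu(E)>0$. By Proposition \ref{evasive}, it suffices to show that
\[
B=\{J_i\le\sigma,\ \Delta L_{J_i}\in E\}
\]
is evasive at $\sigma$. By stopping the density, we need only consider $\p\in\pp_v$ for which $\int_0^T\!\int y\,d\nu dt$ is bounded.

Fix $\varepsilon\in(0,1)$. Let $\phi$ be the $1$-periodic function of mean $1$ that is constant on $[0,\varepsilon)$ and equals $\varepsilon$ on $[\varepsilon,1)$. For integers $k\ge1$ we define a predictable function $g^k$, vanishing outside $(J_{i-1},J_i]$. If $E=E^+$, it oscillates in time:
\[
g^k_t(x)=(\phi(kt)-1)(\1_{\{x>0\}}+\beta_t\1_{\{x<0\}}),\qquad \beta_t=\frac{\int x^+y_t\,d\nu}{\int x^-y_t\,d\nu}\in[0,1].
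\]
Note that $\beta=1$ if $b=0$. If $E=E^-$, it oscillates in the jump size:
\[
g^k_t(x)=(\phi(kU_t(x))-1)\1_E(x).
\]
Here $U_t$ is the distribution function of the probability measure proportional to $|x|y_t(x)\1_E(x)\nu(dx)$. This measure has no atoms, so $U_t$ is uniformly distributed under it.

In both cases the $g^k$ are uniformly bounded, $1+g^k\ge\varepsilon$, and $\int xg^k_ty_t\,d\nu=0$. Put
\[
G_k=g^k_{J_i}(\Delta L_{J_i})\1_{\{J_i\le T\}},\qquad H_k=\int_0^T\!\!\int g^ky\,d\nu dt,\qquad \Theta_k=(1+G_k)e^{-H_k}.
\]
Then $\Theta_k$ is the terminal value of a bounded exponential $\p$-martingale. Passing from $\p$ to $\Theta_k\p$ replaces $y$ by $y(1+g^k)$, so $\Theta_k\p\in\pp_v$ by \eqref{mart}.

Let $\mu$ be the measure $\p(d\omega)\1_{(J_{i-1},J_i]}(t)\,y_t(x)\nu(dx)dt$ on the predictable sets. By the compensation formula, it is the law of $(\omega,J_i,\Delta L_{J_i})$ under $\p$ restricted to $\{J_i\le T\}$. The Riemann--Lebesgue lemma, in the variable $t$ or $U_t(x)$, and dominated convergence give
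\[
H_k\to0\ \text{boundedly},\qquad g^k\to0\ \text{weakly in }L^2(\mu),\qquad \limsup_k\mu(x\in E,\ 1+g^k\ne\varepsilon)\le\varepsilon .
\]
For bounded $f$, we have $E^\p[fG_k]=\int\hat fg^kd\mu$ with a bounded Radon--Nikodym derivative $\hat f$ that does not depend on $k$. Hence $E^\p[\Theta_kf]\to E^\p[f]$. Also $\limsup_k\p(B\cap\{\Theta_k>2\varepsilon\})\le\varepsilon$. On $B$, the density process of $\Theta_k\p$ at time $\sigma$ is $\Theta_kZ^\p_\sigma$. A diagonal sequence with $\varepsilon\to0$ shows that $B$ is evasive.

\medskip\noindent\textit{Step 3. The non-exceptional case.} Let $O_m$ be the event that $J_m\le T$ and the first $m$ jumps after $v$ lie in $\mathcal A$. We claim that $\sup_{\p\in\pp}\p(O_m)\to0$. This is trivial if $\mathcal A=\emptyset$. Otherwise $\mathcal A\subset(-\infty,-a]$ for some $a>0$, and all jumps are at most $u$. Let $\tau$ be the minimum of $J_m$, $T$, and the first time after $v$ of a jump outside $\mathcal A$. Under each $\p\in\pp$, the process
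\[
bT+u-(L_{t\wedge\tau}-L_{t\wedge v})
\]
is a non-negative supermartingale. Its terminal value is at least $am$ on $O_m$. So $\p(O_m)\le(bT+u)/(am)$, as claimed.

Suppose that there is a rigid bubble, and take a chain along its stopping times. Let $Z^n$ be the density process of $\zeta_n\q$, and let $\Xi_i=\sup_nZ^n_{J_i\wedge T}$. If $\sigma_n<J_i$, then \eqref{density} gives $Z^n_{J_i\wedge T}\le e^{\nu(\rr)T}Z^n_{J_{i-1}\wedge T}$. If $J_i\le\sigma_n$, then $Z^n_{J_i}=Z^{n'}_{J_i}$ for all $n'\ge n$. Therefore
\[
\Xi_0=1,\qquad \Xi_i\le e^{\nu(\rr)T}\,\Xi_{i-1}+\liminf_nZ^n_{J_i\wedge T},
\]
and each $\Xi_i$ is $\q$-integrable by Fatou's lemma. By Step 2, $\zeta_n\1_{A_n}\le\Xi_m+\zeta_n\1_{O_m}$ for every $m$. So $(\zeta_n\1_{A_n})$ is uniformly integrable, contradicting Proposition \ref{escape}. The first assertion follows from Theorem \ref{general}.

\medskip\noindent\textit{Step 4. The exceptional case: construction.} Now $b>0$ and $v=0$. We construct a bounded rigid bubble in rounds. Round $n$ starts at $\sigma_{n-1}$. It uses an atom $-a_n\in\mathcal A$, a maximal duration $\delta_n$, and a position $h_n(s)$ in $L$, where $s\in[0,\delta_n]$ is the time since the start of the round.
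\begin{enumerate}
\item[Case 1.] If (E2) fails, use (E1) to choose $\sum_na_n<bT$. Let $\delta_n=T-\sigma_{n-1}$ and $h_n\equiv-\gamma$, where $\gamma=1/(4(bT+u))$.
\item[Case 2.] If (E2) holds, let $a_n=a\in(0,1)$ be constant. Choose constants $\delta_n\in(0,1/4]$ with $\sum_n\delta_n\le T$, and let $h_n(s)=\delta_n-s$.
\end{enumerate}
Starting from capital $1$, the wealth before the first jump of the round, and the wealth just after a first jump of size $-a_n$, are
\[
V_n(s)=1+b\int_0^sh_n(t)\,dt\qquad\text{and}\qquad w_n(s)=V_n(s)-a_nh_n(s).
\]
Both are at least $3/4$.

Set $\sigma_0=0$, $A_0=\Omega$ and $X_0=1$. Outside $A_{n-1}$, let $\sigma_n=\sigma_{n-1}$ and $X_n=X_{n-1}$. On $A_{n-1}$, let
\[
\sigma_n=J_n\wedge(\sigma_{n-1}+\delta_n),\qquad s_n=\sigma_n-\sigma_{n-1},\qquad X_n=X_{n-1}F_n ,
\]
and put $A_n=A_{n-1}\cap\{s_n<\delta_n,\ \Delta L_{\sigma_n}=-a_n\}$. The factor $F_n$ equals $w_n(s_n)$ on $A_n$. In Case 1 it equals $V_n(\delta_n)$ on $\{s_n=\delta_n\}$. In all other situations it is $0$. A jump exactly at the deadline has probability zero.

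In Case 1, $F_n\le\exp(\gamma a_n-\gamma bs_n)$. In Case 2, $F_n\le1+b\delta_n^2/2$. So $X$ is bounded. Since $L$ has finitely many jumps, $\bigcap_nA_n$ is null. In Case 2 this gives $X_\infty=0$. In Case 1, $X_\infty\ne0$ only if the durations of the rounds add up to $T$, so
\[
X_\infty\le\exp\Big(\gamma\sum_na_n-\gamma bT\Big)<1 .
\]
Thus (B2) and (B3) hold.

\medskip\noindent\textit{Step 5. An upper bound by hedging.} Let $D\in\g_n$, $D\subset A_n$, with $n\ge1$. On $A_n$, the $\sigma$-field $\g_n$ is generated by $s_1,\dots,s_n$ up to null sets. So $D=A_n\cap\{q(s_n)=1\}$ a.s., for a $\{0,1\}$-valued $\g_{n-1}\otimes\mathcal B(\rr)$-measurable function $q$. On $A_{n-1}$, put
\[
\psi(s)=\varepsilon(\delta_n-s)q(s),\qquad r(s)=\int_s^{\delta_n}\lambda_ne^{-\lambda_n(t-s)}\psi(t)\,dt,\qquad \tilde h=h_n-\frac{r-\psi}{a_n},
\]
where $\lambda_n=b/a_n$. Both $r(s)$ and $\psi(s)$ lie in $[0,\varepsilon(\delta_n-s)]$. Choose the constant $\varepsilon>0$ so small that $r\le1/4$ and that $\tilde h$ lies between $0$ and $2h_n$.

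Start round $n$ with capital $1-r(0)$ and hold $\tilde h$ units of $L$. Since $r'=\lambda_n(r-\psi)$ a.e., the wealth before the first jump is $V_n-r\ge1/2$. A jump of size $x$ adds $\tilde hx\ge-1/2$; here we use $x\le u$ in Case 1 and $x>-1$ in Case 2. The wealth is therefore a non-negative supermartingale under each $\p\in\pp$. At $\sigma_n$ it equals $w_n(s_n)-\psi(s_n)$ on $A_n$ and $V_n(\delta_n)$ on $\{s_n=\delta_n\}$. So it dominates $F_n\1_{D^c}$, and
\begin{equation}\label{hedge}
\Pi_{\sigma_{n-1}}[X_n\1_{D^c}]\le X_{n-1}\big(1-r(0)\1_{A_{n-1}}\big).
\end{equation}
Taking $D=\emptyset$ gives $\Pi_{\sigma_{n-1}}[X_n]\le X_{n-1}$.

\medskip\noindent\textit{Step 6. Property (B1) and rigidity.} Take a bounded predictable $y\ge0$ that satisfies \eqref{mart} and equals $1$ outside $(\sigma_{n-1},\sigma_n]$. It defines an absolutely continuous martingale measure whose strict mixtures with $\q$ belong to $\pp$. Such measures therefore give lower bounds for $\Pi_{\sigma_{n-1}}$.

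In Case 1, allow only jumps of size $-a_n$ during round $n$, at rate $\lambda_n$. Then $F_n$ is the terminal wealth of the strategy $h_n$, and it has conditional mean $1$.

In Case 2, do the same until $s=\delta_n-\varepsilon$, for a small $\varepsilon>0$. Then raise the rate of the jump $-a$ by $\ell$. Restore \eqref{mart} with jumps in a bounded subset of $(\ell^2,\infty)$ of positive $\nu$-measure; their total rate is at most $a/\ell$. As $\ell\to\infty$, the remaining waiting time tends to $0$ in probability, and the next jump has size $-a$ with probability tending to $1$. The conditional mean of $F_n$ therefore has a limit of at least $1-ah_n(\delta_n-\varepsilon)=1-a\varepsilon$. Letting $\varepsilon\to0$, we obtain (B1) in both cases.

We prove rigidity by induction. The constant $X_0$ is rigid on $\Omega$ at $0$. Let $D\in\g_n$ be a non-null subset of $A_n$. The conditional law of $s_n$ is absolutely continuous on $[0,\delta_n)$. So $r(0)\ge c$ on a non-null set $D'\in\g_{n-1}$, $D'\subset A_{n-1}$, for some $c\in(0,1)$. By \eqref{hedge} and the rigidity of $X_{n-1}$,
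\[
\pi(X_n\1_{D^c})\le(1-c)\,\pi(X_{n-1})+c\,\pi(X_{n-1}\1_{(D')^c})<1=\pi(X_n).
\]
Thus $(\sigma_n,X_n)$ is a bounded rigid bubble. Theorem \ref{general} gives the second assertion.
\end{proof}

\begin{remark}
Suppose that the discounted price $S\ge0$ is quasi-left-continuous, and let $\tau_H$ be a barrier hitting time. The knock-in put $Y_t=(ke^{-rt}-S_t)^+\1_{\{t\ge\tau_H\}}$ with strike $k$ is bounded. It satisfies $\limsup_nY_{\tau_n}\le Y_\tau$ a.s. along monotone sequences of stopping times, so it is a regular reward. It therefore has an optimal exercise time in each such market covered by Theorem \ref{markets}, and in every non-exceptional exponential L\'evy market.
\end{remark}

\end{document}
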